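\documentclass{article}

\usepackage{natbib}
\usepackage{booktabs}
\usepackage[margin=2.8cm]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning with a Linear $Q^\star$ in $f(d)\,\mathrm{poly}(H)$ Episodes:\\
Separating the Horizon from the Dimension in\\ Online Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

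\begin{abstract}
We study online reinforcement learning with horizon $H$ when the only structural
assumption is that, at each stage, the optimal action-value function $Q^\star$ is linear
in $d$ given features. Every stage has its own unknown parameter, transitions and rewards
are stochastic, and the number of actions is arbitrary. It is known that
$2^{\Omega(\min\{d,H\})}$ samples are necessary, and that
$\tilde O(H^5d^{H+1}/\eps^2)$ queries to a simulator suffice for an $\eps$-optimal policy
\citep{was21}. The lower bound stops growing once $H$ exceeds $d$, while the upper bound
keeps growing exponentially. We show that a long horizon costs only a polynomial whose
degree does not depend on $d$. Without a simulator, our algorithm finds an $\eps$-optimal
policy in $\tilde O\bigl(H^5(\log H)^{O(d^2)}B^2/\eps^2\bigr)$ episodes, where $B$ bounds
the norms of the parameters, and its regret grows as $\sqrt T$ up to logarithms. The
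number of episodes is at most $2^{O(d^2\log 2d)}\,\tilde O(H^6B^2/\eps^2)$, so the sample
complexity is fixed-parameter tractable in the dimension.
\end{abstract}

\section{Introduction}

This paper is about episodic reinforcement learning with linear function approximation.
In each episode the learner starts from a random state $s_1$. At stage $h=1,\dots,H$ it
sees a state $s_h$, chooses an action $a_h$, and receives a random reward $r_h$ and a
random next state. The learner has features $\phi_h(s,a)\in\R^d$, and it is promised that
the optimal action-value function satisfies
\begin{equation}\label{eq:linear}
Q_h^\star(s,a)=\ip{\phi_h(s,a)}{\theta_h^\star}\qquad\text{for all } h,s,a,
\end{equation}
for unknown vectors $\theta_1^\star,\dots,\theta_H^\star$. We call this the \emph{linear
$Q^\star$ problem}.

Let $J(\pi)$ be the expected total reward of a policy $\pi$, and let
$J^\star=\max_\pi J(\pi)$. One measure of performance is the number of episodes needed to
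find an $\eps$-optimal policy, that is, one with $J(\pi)\ge J^\star-\eps$. Another is
\begin{equation}\label{eq:regret}
\Reg_T=\sum_{t=1}^T\bigl(J^\star-J(\pi_t)\bigr),
\end{equation}
where $\pi_t$ is the policy played in episode $t$. We want bounds on both that do not
depend on the numbers of states and actions.

The difficulty is that \eqref{eq:linear} constrains only the exact optimal values. If an
estimate of $\theta^\star_{h+1}$ is slightly wrong, its Bellman backup need not be linear,
and a least-squares fit at stage $h$ can multiply the error by about $\sqrt d$. Over $H$
stages these factors compound, even when $d$ is a small constant.

\subsection{Prior Work}

\textbf{(A) Linear $Q^\star$ with further assumptions:} Sample complexity polynomial in
$d$ and $H$ is known for deterministic systems \citep{wvr13}, for linear MDPs
\citep{jin20}, under Bellman completeness \citep{zanette20}, when $V^\star$ is also linear
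\citep{du21}, and when the action-value function of every policy is linear \citep{wgs23}.
It is also known when there is a suboptimality gap and the learner may revisit states
\citep{li21}. With a simulator, deterministic transitions and $A$ actions, TensorPlan uses
$\mathrm{poly}((dH/\eps)^A,B)$ queries \citep{wsg22}.

Another way to stop errors from compounding, given a simulator, is to express every
feature vector through a set of anchor features. The total weight on the anchors must be
one \citep{ss20} or $1+O(1/H)$ \citep{zanette19}. If the features fill a ball of fixed
dimension $d\ge2$, even the weaker requirement takes $H^{\Omega(d)}$ anchors.

\textbf{(B) Linear $Q^\star$ alone:} \citet{was21} proved that
$2^{\Omega(\min\{d,H\})}$ samples are necessary, even with a simulator and with one
parameter shared by all stages. \citet{wwk21} showed that this persists in the online
setting under a constant suboptimality gap, and \citet{wsg22} obtained an exponential
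lower bound with polynomially many actions. On the positive side, \citet{was21} showed
that least-squares value iteration needs $\tilde O(H^5d^{H+1}/\eps^2)$ simulator queries.
Online, one can evaluate the greedy policy of every point in a net of the parameter space.
This takes $(HB/\eps)^{O(dH)}$ episodes, or $(HB/\eps)^{O(d)}$ if the parameter is shared.
Table~\ref{tab} collects these bounds.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Reference & Samples & Access & Further assumptions\\
\midrule
\citet{was21} & $2^{\Omega(\min\{d,H\})}$ (lower bound) & Simulator & None\\
\citet{wvr13} & $\mathrm{poly}(d,H)$ & Online & Deterministic system\\
\citet{wsg22} & $\mathrm{poly}((dH/\eps)^A,B)$ & Simulator & Deterministic transitions\\
\citet{was21} & $\tilde O(H^5d^{H+1}/\eps^2)$ & Simulator & None\\
Enumeration & $(HB/\eps)^{O(dH)}$ & Online & None\\
\textbf{This paper} & $\tilde O(H^5(\log H)^{O(d^2)}B^2/\eps^2)$ & Online & None\\
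\bottomrule
\end{tabular}
\caption{Bounds for the linear $Q^\star$ problem. Samples are episodes in the online
setting and queries otherwise. $A$ is the number of actions and $B$ bounds the norms of
the parameters.}
\label{tab}
\end{table}

\subsection{The Open Question and Our Contribution}

The bounds of \citet{was21} are close to each other when $H$ is small compared with $d$.
They leave the opposite regime open: for fixed $d$, the lower bound is constant in $H$ and
the upper bound is exponential in $H$. The question is whether $d$ alone is responsible
for the hardness of the problem. Is there an algorithm that needs only
$f(d)\,\mathrm{poly}(H,B,1/\eps)$ episodes, for some function $f$ and a polynomial that
does not depend on $d$?

We prove that there is. Let $F=H^5(\log_24H)^{Cd^2}$, where $C$ is an absolute constant.
Our algorithm finds an $\eps$-optimal policy in $\tilde O(FB^2/\eps^2)$ episodes and has
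regret $\tilde O(B\sqrt{FT})$ (Theorem~\ref{thm:main}). Since
$(\log_24H)^k\le4H(2k)^k$ for all $k\ge1$, we have
\[
F\le 2^{O(d^2\log 2d)}H^6 .
\]
To our knowledge, no bound of the form $f(d)\,\mathrm{poly}(H,B,1/\eps)$ was known for
this problem, even with a simulator. By the lower bound, $f$ must be at least exponential.
We do not determine the best $f$, and our algorithm is not computationally efficient.

The algorithm keeps a set of candidate parameter sequences and deletes those with a large
average Bellman error, as in \citet{jiang17}. Progress is measured by the fraction
deleted, as in the halving algorithm \citep{littlestone88}. The new ingredient is the
choice of policy. We act greedily with respect to a sequence that is in general not a
candidate, and which we call a \emph{probe}. If a probe overestimates the value of its own
policy, then the resulting data refute a sizable fraction of the candidates.

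Probes exist because the Bellman residual is concave in the parameters. This concavity is
the basis of approximate linear programming \citep{ss85}, and the use of convexity to turn
an error at one point into an error on a large set is familiar from bandit convex
optimization \citep{be16}. Our task is to do this at all $H$ stages with a single
sequence. By duality it reduces to a statement about entrywise increasing sequences of
low-rank matrices (Theorem~\ref{thm:matrix}), which we prove by Gaussian elimination with
pivots that change over time.

\section{Linear $Q^\star$ Problem}

The environment is a Markov decision process with measurable state spaces, a finite action
set of any size, and a fixed initial distribution. The transition, reward and initial
distributions are unknown. The learner plays whole episodes and sees $\phi_h(s,\cdot)$ at
the states it visits. Norms of vectors are Euclidean, and $[N]=\{1,\dots,N\}$.

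\begin{assumption}[Realizability]\label{ass:real}
There are $\theta_1^\star,\dots,\theta_H^\star\in\R^d$ for which \eqref{eq:linear} holds.
\end{assumption}

\begin{assumption}[Boundedness]\label{ass:bdd}
Rewards lie in $[0,1]$, $\|\phi_h(s,a)\|\le1$, and $\|\theta_h^\star\|\le B$ for a known
$B\ge1$.
\end{assumption}

If a bounded feature map is known in advance, John's theorem gives a change of coordinates
at each stage after which the norm bounds hold with $B=H\sqrt d$. Under
Assumptions~\ref{ass:real} and~\ref{ass:bdd}, every policy satisfies
$0\le J(\pi)\le J^\star\le B$.

A \emph{hypothesis} is a sequence $\theta=(\theta_0,\theta_1,\dots,\theta_{H+1})$ with
$\theta_0\in\R$, $\theta_1,\dots,\theta_H\in\R^d$ and $\theta_{H+1}=0$. The entry
$\theta_0$ is a guess of $J^\star$, and we set $\theta_0^\star=J^\star$. We identify $\R$
with the first axis of $\R^d$, and extend functions of $\theta_0$ to $\R^d$ through the
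first coordinate. Let $V_h^\theta(s)=\max_a\ip{\phi_h(s,a)}{\theta_h}$ and
$V^\theta_{H+1}=0$. Let $\pi_\theta$ be the policy that plays a maximizing action, with
ties broken in a fixed order.

\begin{definition}\label{def:res}
The \emph{residuals} of a hypothesis $\theta$ under a policy $\pi$ are
\begin{align*}
g_0^\pi(\theta)&=\E^\pi\bigl[\theta_0-V_1^\theta(s_1)\bigr],\\
g_h^\pi(\theta)&=\E^\pi\bigl[\ip{\phi_h(s_h,a_h)}{\theta_h}-r_h-V_{h+1}^\theta(s_{h+1})\bigr],
\qquad 1\le h\le H.
\end{align*}
\end{definition}

\begin{proposition}\label{prop:res}
For every policy $\pi$ and every $0\le h\le H$, the residual $g_h^\pi$ is a concave
function of $(\theta_h,\theta_{h+1})$, it is $1$-Lipschitz in each of these two arguments,
and $g_h^\pi(\theta^\star)=0$. Moreover, every hypothesis $y$ satisfies
\begin{equation}\label{eq:telescope}
J(\pi_y)=y_0-\sum_{h=0}^Hg_h^{\pi_y}(y).
\end{equation}
\end{proposition}

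\begin{proof}
The function $\theta_h\mapsto V_h^\theta(s)$ is a maximum of $1$-Lipschitz linear
functions, which gives concavity and the Lipschitz bound. The residuals of $\theta^\star$
vanish by the Bellman optimality equations. Under $\pi_y$ we have
$\ip{\phi_h(s_h,a_h)}{y_h}=V_h^y(s_h)$, so the sum of the residuals telescopes.
\end{proof}

\section{Algorithm for solving the Linear $Q^\star$ Problem}

We first define the sequences whose greedy policies the algorithm plays. For
$x=(x_0,\dots,x_n)\in(\R^d)^{n+1}$ and $0\le h<n$, write
$x^h=(x_h,x_{h+1})\in\R^{2d}$.

\begin{definition}\label{def:probe}
Let $\mu$ be a finitely supported probability measure on $(\R^d)^{n+1}$. A sequence
$y\in(\R^d)^{n+1}$ is a \emph{$K$-probe} for $\mu$ if the following hold.
\begin{enumerate}
\item[(a)] For every $0\le h<n$ and every concave $g:\R^{2d}\to\R$,
\[
g(y^h)\le K\,\E_{x\sim\mu}\,|g(x^h)|.
\]
\item[(b)] For every $0\le h\le n$, we have $y_h=2u-v$ for some $u,v$ in the convex hull
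of $\{x_h:x\in\operatorname{supp}\mu\}$.
\end{enumerate}
\end{definition}

For $n\ge2$, define
\begin{equation}\label{eq:constants}
\begin{gathered}
L=\lceil\log_2n\rceil+1,\qquad \Lambda=10^7L^2,\qquad R=\Lambda^{d+2},\qquad m=2d+1,\\
M=m+(32m^3R)^m,\qquad N=4nRM,\qquad K=12N.
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:probe}
For $n\ge2$, every finitely supported probability measure on $(\R^d)^{n+1}$ has a
$K$-probe, with $K$ as in \eqref{eq:constants}. In particular,
$K\le n(\log_22n)^{O(d^2)}$.
\end{theorem}

A probe depends only on $\mu$, so finding one takes no interaction with the environment.

The algorithm uses $K$ for $n=H+1$ and runs in phases $p=0,1,\dots$. At the start of phase
$p$ it has located $J^\star$ in an interval $[b_p,b_p+\eps_p]$, where $\eps_p=B(3/4)^p$.
The phase tests whether $J^\star$ lies in the top quarter of this interval. Put
$\tau_k=3B\,2^{-k}$, and let $k_p$ be the least positive integer such that
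\begin{equation}\label{eq:kp}
3(H+1)K(k_p+1)\,\tau_{k_p}\le\eps_p/4 .
\end{equation}
For a confidence parameter $\delta\in(0,1)$, let
\[
\iota_p=20dk_p+\lceil2\ln(1/\delta)\rceil,\qquad
S_p=2(H+1)d(k_p+1),\qquad T_p=2\cdot4^{k_p}\iota_pS_p .
\]
Let $\Theta_p$ consist of the hypotheses for which $\theta_0$ lies in a
$(\tau_{k_p}/2)$-net of $[b_p+\frac34\eps_p,\,b_p+\eps_p]$ and $\theta_1,\dots,\theta_H$
lie in a $(\tau_{k_p}/2)$-net of the ball of radius $B$. By the usual volume bound, each
net can be chosen inside the set it covers and with at most $2^{d(k_p+1)}$ points.

\begin{algorithm}[ht]
\caption{Elimination with probes}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $d,H,B,\delta$
\State \textbf{Initialization:} $b_0=0$, and $\hat\pi$ is an arbitrary policy
\For{$p=0,1,2,\dots$}
  \State $\Theta\gets\Theta_p$ and $b_{p+1}\gets b_p$
  \While{$\Theta\ne\emptyset$}\Comment{one \emph{round}}
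    \State Let $\mu$ be uniform on $\Theta$, and let $y$ be a $K$-probe for $\mu$
    \For{$k=1,\dots,k_p$}\Comment{one \emph{batch}}
      \State Play $\pi_y$ for $4^k\iota_p$ new episodes
      \State Let $\hat g_0,\dots,\hat g_H$ be the empirical residuals on these episodes
      \State $Z_k\gets\{\theta\in\Theta:\max_h|\hat g_h(\theta)|>2\tau_k\}$
      \State \textbf{if} $\mu(Z_k)\ge2^{k-k_p-1}$ \textbf{then} delete $Z_k$ from $\Theta$
             and leave the loop over $k$
    \EndFor
    \If{nothing was deleted in this round}
      \State $\hat\pi\gets\pi_y$, $b_{p+1}\gets b_p+\eps_p/4$, and leave the while loop
    \EndIf
  \EndWhile
  \State Play $\hat\pi$ until the phase has lasted $T_p$ episodes
\EndFor
\end{algorithmic}
\end{algorithm}

The empirical residuals in Algorithm~\ref{alg} are obtained by replacing the expectations
in Definition~\ref{def:res} with averages. By Definition~\ref{def:probe}(b), the probe $y$
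is itself a hypothesis, so $\pi_y$ is defined. A round with a long last batch must delete
a larger fraction of the candidates than a round with a short one.

\subsection{Bounding the Number of Episodes and the Regret}

Our main result is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let
$F=H^5(\log_24H)^{Cd^2}$. Under Assumptions~\ref{ass:real} and~\ref{ass:bdd}, with
probability at least $1-\delta$, Algorithm~\ref{alg} satisfies both statements below.
\begin{enumerate}
\item[(i)] For every $\eps\in(0,1)$, the policy $\hat\pi$ is $\eps$-optimal at all times
after
\[
\frac{FB^2}{\eps^2}\,\ln^4\Bigl(\frac{eB}{\eps\delta}\Bigr)\quad\text{episodes.}
\]
\item[(ii)] For every $T\ge1$, we have $\Reg_T\le B\sqrt{FT}\,\ln^3(eT/\delta)$.
\end{enumerate}
\end{theorem}

Most of the work is in Theorem~\ref{thm:probe}, which we prove in
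Sections~\ref{sec:matrix} and~\ref{sec:probe}. Section~\ref{sec:complete} then deduces
Theorem~\ref{thm:main}.

\begin{rem}
Here is the idea behind Theorem~\ref{thm:probe}. Suppose that a concave function $g$
vanishes at a candidate $x$ and is nonnegative at a point $z$ in the convex hull of the
candidates. Then $g\le0$ at the reflected point $y=2x-z$. The conclusion has to survive
when $g$ fails to vanish on a few candidates, possibly including $x$. So we want $y^h$ to
have many such representations, which happens when $z^h$ has room to move in the
directions from $x^h$ to its neighbors.

For one value of $h$, it is enough that $z^h$ put some weight on a few candidates that
resemble $x$ at that stage. But the candidates that resemble $x$ may be rare, and
different at each stage. Giving every stage weight $1/n$ leads to $K=n^{O(d)}$. Instead we
let the weights change with $h$, subject to $z^{h-1}$ and $z^h$ agreeing on $z_h$. We show
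that every stage can then receive weight $(\log n)^{-O(d)}$.
\end{rem}

\subsection{Increasing Sequences of Low-Rank Matrices}\label{sec:matrix}

In this section $n\ge2$ is fixed, and $L$ and $\Lambda$ are as in \eqref{eq:constants}.
Rows and columns of matrices are indexed by the same finite set $X$. For a sequence of
matrices $D_0,D_1,\dots$, write $\Delta_h=D_{h+1}-D_h$. We call the passage from
\emph{time} $h$ to time $h+1$ \emph{step} $h$. For a partition $P$ of $X$, let $P(i)$ be
the class containing $i$.

\begin{theorem}\label{thm:matrix}
Let $D_0,\dots,D_n\in[0,1]^{X\times X}$ have rank at most $\rho$, and suppose that every
entry of every $\Delta_h$ is nonnegative. Then there are partitions $P_0,\dots,P_{n-1}$ of
$X$, each with at most $\Lambda^{\rho+1}$ classes, such that
\[
\sum_{i\in X}\ \sum_{h=0}^{n-1}\ \max_{j\in P_h(i)}\Delta_h(i,j)\le\Lambda^{\rho+1}|X| .
\]
\end{theorem}

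The partitions cannot be dropped. If the entries are raised from $0$ to $1$ one at a time,
row by row, then the rank never exceeds $2$, but
$\sum_h\max_{j\in X}\Delta_h(i,j)=\sqrt n$ for every $i$.

We argue by induction on the rank. Gaussian elimination does not preserve monotonicity, so
we work with a larger class of sequences.

\begin{definition}
An \emph{instance} consists of matrices $D_0,\dots,D_{n'}\in\R^{X\times X}$ with
$n'\le n$, a number $t>0$, and functions $\alpha_h:X\to[0,\infty)$ for $0\le h<n'$, such
that
\[
|D_h(i,j)|\le t\qquad\text{and}\qquad\Delta_h(i,j)\ge-\alpha_h(i)-\alpha_h(j)
\]
at all times and steps, respectively. Its \emph{rank} is the largest rank of a $D_h$, and
its \emph{budget} is $W=t|X|+\sum_h\sum_i\alpha_h(i)$.
\end{definition}

Fix an instance and put $t_\ell=4^{-\ell}t$. A \emph{pivot of level $\ell$} consists of an
ordered pair $(u,v)\in X^2$, where $u=v$ is allowed, and an interval of times. We require
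that $D_h(u,v)\ge t_\ell$ throughout the interval, or that $D_h(u,v)\le-t_\ell$ throughout
the interval. The pivot \emph{occupies} the cells $(u,h)$ and $(v,h)$ for all times $h$ in
its interval.

\begin{lemma}[Few pivots suffice]\label{lem:pivots}
There is a family of pivots of levels $1,\dots,L$, no two of which occupy the same cell,
with the following properties.
\begin{enumerate}
\item[(a)] The number $\nu_\ell$ of pivots of level $\ell$ satisfies
$t_\ell\nu_\ell\le6W$.
\item[(b)] Let $t(i,h)=t_\ell$ if the cell $(i,h)$ is occupied by a pivot of level $\ell$,
and let $t(i,h)=t_{L+1}$ if it is unoccupied. Then
$|D_h(i,j)|\le32\max\{t(i,h),t(j,h)\}$ for all $i,j,h$.
\end{enumerate}
\end{lemma}

\begin{proof}
We construct the levels in the order $1,\dots,L$. For odd $\ell$, go through the times in
increasing order. At time $h$, repeat the following as long as possible. Pick $(u,v)$ such
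that $(u,h)$ and $(v,h)$ are unoccupied and $D_h(u,v)\ge2t_\ell$. Create a pivot with this
pair on the longest interval $[h,h']$ throughout which the cells of $u$ and $v$ are
unoccupied and the entry $(u,v)$ is at least $t_\ell$.

For even $\ell$, apply the same rule to the sequence $-D_{n'},\dots,-D_0$. Its increments
are $\Delta_{n'-1},\dots,\Delta_0$, so it is an instance with the same budget.

(b) Once an odd level $\ell$ is finished, $D_h(i,j)<2t_\ell$ whenever $(i,h)$ and $(j,h)$
are unoccupied. Once an even level $\ell$ is finished, $D_h(i,j)>-2t_\ell$ for such cells.
Let $\max\{t(i,h),t(j,h)\}=t_\ell$. If $\ell\le2$, then $|D_h(i,j)|\le t\le16t_\ell$.
Otherwise both cells were unoccupied after levels $\ell-2$ and $\ell-1$. These levels have
opposite parity, so $|D_h(i,j)|\le2t_{\ell-2}=32t_\ell$.

(a) Suppose that $\ell$ is odd; the even case is the same with time reversed. A pivot of
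level $\ell$ with pair $(u,v)$ and interval $[h,h']$ ends for one of three reasons.
\begin{itemize}
\item We have $h'=n'$. There are at most $|X|$ such pivots.
\item We have $D_{h'+1}(u,v)<t_\ell$. The entry has then dropped by more than $t_\ell$, so
$\sum_{k=h}^{h'}(\alpha_k(u)+\alpha_k(v))>t_\ell$. Pivots occupy disjoint cells, and a
cell appears at most twice in this sum. So there are at most
$2\sum_k\sum_i\alpha_k(i)/t_\ell$ such pivots.
\item One of the two cells at time $h'+1$, say $(u,h'+1)$, was already occupied. The pivot
that occupies it does not occupy $(u,h')$, so it starts at time $h'+1$. It has a smaller
level, because the pivots of level $\ell$ created earlier start no later than $h$. Each
pivot of a smaller level stops at most two pivots of level $\ell$ in this way.
\end{itemize}
Therefore
\[
t_\ell\nu_\ell\le2W+2\sum_{\ell'<\ell}4^{\ell'-\ell}\,t_{\ell'}\nu_{\ell'} .
\]
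By induction on $\ell$, the right side is at most $2W+\frac23\cdot6W=6W$.
\end{proof}

\begin{lemma}[Rank reduction]\label{lem:rank}
For every instance of rank at most $\rho$ and budget $W$, there are partitions $P_h$ of
$X$ with at most $\Lambda^\rho$ classes and functions $\gamma_h:X\to[0,\infty)$, for
$0\le h<n'$, such that
\begin{equation}\label{eq:gamma}
\Delta_h(i,j)\le\gamma_h(i)+\gamma_h(j)\quad\text{whenever } j\in P_h(i),
\end{equation}
and $\sum_h\sum_i\gamma_h(i)\le\Lambda^\rho W$.
\end{lemma}

\begin{proof}
If $\rho=0$, all matrices vanish, and we take one class and $\gamma_h=0$. Let $\rho\ge1$,
and take the pivots of Lemma~\ref{lem:pivots}. Call $i$ \emph{steady} at step $h$ if a
single pivot occupies both $(i,h)$ and $(i,h+1)$, and \emph{loose} otherwise.

\emph{Loose indices.} At each step, put all loose indices in one class, and set
$\gamma_h(i)=32(t(i,h)+t(i,h+1))$ for them. Lemma~\ref{lem:pivots}(b) gives
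\eqref{eq:gamma} within this class. An occupied cell contributes to these values only when
its pivot starts or ends, so each pivot contributes at most four terms. Unoccupied cells
contribute at most $2n|X|$ terms, and $t_{L+1}\le t/n$. The total over all loose indices
and steps is at most
\begin{equation}\label{eq:loose}
128\sum_{\ell=1}^Lt_\ell\nu_\ell+64t|X|\le832LW .
\end{equation}

\emph{Grouping the steady indices.} We use the dyadic decomposition familiar from segment
trees. A \emph{block} is a set of steps of the form $\{c2^k,\dots,(c+1)2^k-1\}$, with
integers $c\ge0$ and $0\le k<L$. For a pivot with interval $[h,h']$, split the steps
$h,\dots,h'-1$ into the maximal blocks that they contain, and call these the \emph{pieces}
of the pivot. There are at most two pieces of each length, hence at most $2L$ pieces.

For a level $\ell$ and a block $I$, let the \emph{group} $G_{\ell,I}\subseteq X$ consist
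of the indices of the level-$\ell$ pivots that have $I$ as a piece. At step $h$, the
groups with $h\in I$ partition the steady indices, and there are at most $L^2$ of them.
Write $\alpha_I(i)=\sum_{h\in I}\alpha_h(i)$ and $\alpha_I(G)=\sum_{i\in G}\alpha_I(i)$.
Then
\begin{equation}\label{eq:groups}
\sum_{\ell,I}t_\ell|G_{\ell,I}|\le4L\sum_{\ell=1}^L t_\ell\nu_\ell\le24L^2W,
\qquad \sum_{\ell,I}\alpha_I(G_{\ell,I})\le W .
\end{equation}

\emph{Elimination within a group.} Fix a nonempty group $G=G_{\ell,I}$. By the times of
$I$ we mean the endpoints of its steps. At these times, $|D_h(i,j)|\le32t_\ell$ for all
$i,j\in G$, by Lemma~\ref{lem:pivots}(b). The total variation of an entry is its net
increase plus twice the sum of its decreases, so
\begin{equation}\label{eq:variation}
\sum_{h\in I}|\Delta_h(i,j)|\le64t_\ell+2\alpha_I(i)+2\alpha_I(j)\qquad(i,j\in G).
\end{equation}
The group is made of at least $|G|/2$ pivots with disjoint index sets. One of them, with
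pair $(u,v)$, therefore satisfies
\begin{equation}\label{eq:cheap}
\alpha_I(u)+\alpha_I(v)\le4\alpha_I(G)/|G| .
\end{equation}
For the times $h$ of $I$ and for $i,j\in G$, define
\[
Y_h(i,j)=\frac{D_h(i,v)\,D_h(u,j)}{D_h(u,v)},\qquad D'_h(i,j)=D_h(i,j)-Y_h(i,j).
\]
The matrix $D_h'$ results from one step of Gaussian elimination on a nonzero entry, so it
has rank at most $\rho-1$. Its entries are at most $1056t_\ell$ in absolute value.

The entry $D_h(u,v)$ keeps its sign during $I$. Consider the convex set of triples
$(a,b,c)$ with $|a|,|b|\le32t_\ell$, $|c|\ge t_\ell$ and $c$ of this sign. On this set the
partial derivatives of $ab/c$ are at most $1024$ in absolute value. Hence, for $h\in I$,
\begin{equation}\label{eq:Y}
|Y_{h+1}(i,j)-Y_h(i,j)|\le\beta_h(i)+\beta_h(j),
\end{equation}
where $\beta_h(i)=1024\bigl(|\Delta_h(i,v)|+|\Delta_h(u,i)|+|\Delta_h(u,v)|\bigr)$. By
\eqref{eq:variation} and \eqref{eq:cheap},
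\begin{equation}\label{eq:beta}
\sum_{h\in I}\sum_{i\in G}\beta_h(i)\le1024\bigl(192t_\ell|G|+20\alpha_I(G)\bigr).
\end{equation}

By \eqref{eq:Y}, the matrices $D_h'$, the bound $1056t_\ell$ and the functions
$\alpha_h+\beta_h$ form an instance on $G$ of rank at most $\rho-1$. Let $W_{\ell,I}$ be
its budget. The induction hypothesis gives partitions of $G$ and functions $\gamma_h'$. At
the steps $h\in I$ we use these partitions on $G$, and we set
$\gamma_h=\gamma_h'+\beta_h$ on $G$. Then \eqref{eq:gamma} holds within every class, again
by \eqref{eq:Y}.

\emph{Totals.} Each step has at most $1+L^2\Lambda^{\rho-1}\le\Lambda^\rho$ classes. By
\eqref{eq:groups} and \eqref{eq:beta}, the sum of all the values $\beta_h(i)$ over all
groups is at most $4.8\cdot10^6L^2W$, and $\sum_{\ell,I}W_{\ell,I}\le5\cdot10^6L^2W$.
Together with \eqref{eq:loose}, this gives
\[
\sum_h\sum_i\gamma_h(i)\le832LW+4.8\cdot10^6L^2W+5\cdot10^6L^2\Lambda^{\rho-1}W
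\le\Lambda^\rho W.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matrix}]
Apply Lemma~\ref{lem:rank} with $t=1$ and $\alpha_h=0$, so that $W=|X|$. Let
$\bar\gamma_h(i)$ be the least power of two that is at least
$\max\{1/n,\min\{1,\gamma_h(i)\}\}$. Since $\Delta_h(i,j)\le1$, inequality
\eqref{eq:gamma} remains true for $\bar\gamma_h$. The function $\bar\gamma_h$ takes at
most $L$ values, and $\bar\gamma_h\le2\gamma_h+2/n$. Refine each partition according to
the value of $\bar\gamma_h$. There are now at most $L\Lambda^\rho\le\Lambda^{\rho+1}$
classes, and $\Delta_h(i,j)\le2\bar\gamma_h(i)$ whenever $i$ and $j$ share a class. The
sum in the theorem is at most $4(\Lambda^\rho+1)|X|\le\Lambda^{\rho+1}|X|$.
\end{proof}

\subsection{Constructing a Probe}\label{sec:probe}

We use the constants in \eqref{eq:constants}, together with
\[
\lambda=\frac1{4R},\qquad\eta=\frac1{16m^3R}.
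\]
We also need a standard fact, known as Auerbach's lemma or as the existence of barycentric
spanners \citep{ak08}. Appendix~\ref{app} recalls its proof.

\begin{lemma}\label{lem:spanner}
Let $\mathcal C$ be a compact subset of a real vector space of dimension at most $m$, and
suppose that it contains a nonzero vector. Then there are at most $m$ elements of
$\mathcal C$ such that every element of $\mathcal C$ is a linear combination of them with
coefficients in $[-1,1]$.
\end{lemma}

We first work with $N$ sequences $x(1),\dots,x(N)\in(\R^d)^{n+1}$, which need not be
distinct.

\begin{definition}\label{def:witness}
A \emph{witness} for $(i,h)$ is a set $U\subseteq[N]\setminus\{i\}$ with $1\le|U|\le m$
for which some index $j\ne i$, called a \emph{partner}, satisfies
\[
\bigl|f(x^h(j))-f(x^h(i))\bigr|\le\eta\sum_{l\in U}\bigl|f(x^h(l))\bigr|
\qquad\text{for all affine } f:\R^{2d}\to\R .
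\]
An index $i$ is \emph{regular} if there is a sequence $z\in(\R^d)^{n+1}$ such that, for
each $0\le h<n$, some probability vector $w_h$ on $[N]$ and some witness $U_h$ for $(i,h)$
satisfy
\[
z^h=\sum_{j=1}^Nw_h(j)\,x^h(j)\qquad\text{and}\qquad
w_h(l)\ge\lambda/m^2\quad\text{for all } l\in U_h .
\]
\end{definition}

\begin{lemma}[Witnesses are common]\label{lem:witness}
For every $h$ and every nonempty $A\subseteq[N]$, all but at most $M$ indices $i\in A$
have a witness for $(i,h)$ that is contained in $A$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:spanner} to the vectors $(1,x^h(j))\in\R^m$, $j\in A$. We obtain
$U\subseteq A$ with $1\le|U|\le m$ and vectors $c(j)\in[-1,1]^U$ such that
$f(x^h(j))=\sum_{l\in U}c_l(j)f(x^h(l))$ for all $j\in A$ and all affine $f$. Divide
$[-1,1]^U$ into at most $(2/\eta)^m$ cubes of side $\eta$. If $i\notin U$ and $c(i)$
shares its cube with $c(j)$ for some $j\ne i$, then $U$ is a witness with partner $j$. At
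most $m+(2/\eta)^m=M$ indices of $A$ fail this condition.
\end{proof}

\begin{lemma}[Regular indices are common]\label{lem:regular}
At least $N/2$ indices are regular.
\end{lemma}

\begin{proof}
Call $i$ \emph{blocked} if it is not regular although $(i,h)$ has a witness for every $h$.
We attach to each blocked index one row of a sequence of matrices.

Fix a blocked $i$. Let $\mathcal C_h\subseteq\R^{2d}$ be the convex hull of the centroids
$|U|^{-1}\sum_{l\in U}x^h(l)$, where $U$ ranges over the witnesses for $(i,h)$. Let
\[
\mathcal Z_h=\lambda\,\mathcal C_h+(1-\lambda)\conv\{x^h(j):j\in[N]\}.
\]
By Carath\'eodory's theorem, a point of $\mathcal C_h$ is a convex combination of at most
$m$ centroids, one of which has weight at least $1/m$. So a sequence $z$ with
$z^h\in\mathcal Z_h$ for all $h$ would make $i$ regular. It follows that the compact
convex set
\[
\bigl\{(b_{h-1}-a_h)_{h=1}^{n-1}\ :\ (a_h,b_h)\in\mathcal Z_h\text{ for }0\le h<n\bigr\}
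\]
does not contain the origin. Strict separation gives $\xi_1,\dots,\xi_{n-1}\in\R^d$ such
that, with $\xi_0=\xi_n=0$ and $\psi_h(a,b)=\ip{\xi_{h+1}}{b}-\ip{\xi_h}{a}$,
\begin{equation}\label{eq:separate}
\sum_{h=0}^{n-1}\min_{\mathcal Z_h}\psi_h>0 .
\end{equation}
Put $c_h=\min_j\psi_h(x^h(j))$ and $q_h(j)=\psi_h(x^h(j))-c_h\ge0$. For each $j$, the sum
$\sum_h\psi_h(x^h(j))$ telescopes to zero. Hence $\sum_hq_h(j)=c$ for all $j$, where
$c=-\sum_hc_h\ge0$. Inequality \eqref{eq:separate} now reads
\[
\lambda\sum_{h=0}^{n-1}\ \min_U\ \frac1{|U|}\sum_{l\in U}q_h(l)>c,
\]
where the minimum is over the witnesses for $(i,h)$. If $c$ were zero, every $q_h$ would
vanish and this inequality would fail. So we may rescale the $\xi_h$ to make $c=1$. Define
\[
D_h(i,j)=\sum_{k<h}q_k(j)=\ip{\xi_h}{x_h(j)}-\sum_{k<h}c_k,\qquad0\le h\le n .
\]
These entries lie in $[0,1]$ and are nondecreasing in $h$. For every choice of witnesses
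$U_h$ for $(i,h)$, we have
\begin{equation}\label{eq:blocked}
\sum_{h=0}^{n-1}\max_{l\in U_h}\Delta_h(i,l)>1/\lambda=4R .
\end{equation}

Do this for every blocked $i$, and let all other rows be zero. As a function of $j$, every
row of $D_h$ is an affine function of $x_h(j)$. Thus $D_h$ has rank at most $d+1$.
Theorem~\ref{thm:matrix} gives partitions $P_h$ with at most $R$ classes such that
$\sum_i\sum_h\max_{j\in P_h(i)}\Delta_h(i,j)\le RN$.

By Markov's inequality, at most $N/4$ indices $i$ have
$\sum_h\max_{j\in P_h(i)}\Delta_h(i,j)>4R$. By Lemma~\ref{lem:witness}, at most $nRM=N/4$
indices $i$ lack, for some $h$, a witness contained in $P_h(i)$. Each remaining index has
witnesses for all $h$ that violate \eqref{eq:blocked}. It is therefore not blocked, and so
it is regular.
\end{proof}

We pass from $N$ sequences to a general measure by sampling and averaging.

\begin{proof}[Proof of Theorem~\ref{thm:probe}]
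Draw $x(1),\dots,x(N)$ independently from $\mu$. By Lemma~\ref{lem:regular} and symmetry,
the index $1$ is regular with probability at least $1/2$. So there is
$\bar x\in\operatorname{supp}\mu$ such that, given $x(1)=\bar x$, the index $1$ is regular
with probability at least $1/2$. Let $\Prob'$ and $\E'$ denote conditioning on the event
that $x(1)=\bar x$ and $1$ is regular. For every $j\ge2$ and every set $A$ of sequences,
\begin{equation}\label{eq:density}
\Prob'(x(j)\in A)\le2\mu(A).
\end{equation}
For each of the finitely many outcomes in this event, fix $z$, $w_h$ and $U_h$ as in
Definition~\ref{def:witness}, and a partner $j_h\ge2$ for $U_h$. Define
\[
y=2\bar x-\E'z .
\]
Property (b) of Definition~\ref{def:probe} is immediate. To prove (a), fix $h$.

\emph{A representation of $y^h$.} Define the measure
\[
\sigma(A)=\E'\sum_{j\ge2}w_h(j)\,\mathbf 1\{x(j)\in A\}.
\]
Its total mass $s$ lies in $(0,1]$, and $\sigma\le2N\mu$ by \eqref{eq:density}. We have
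$\E'z^h=(1-s)\bar x^h+\int x^h\,d\sigma(x)$. Hence every affine $f$ satisfies
\begin{equation}\label{eq:fy}
f(y^h)=(1+s)f(\bar x^h)-\int f(x^h)\,d\sigma(x).
\end{equation}

\emph{Many sequences can replace $\bar x$.} On the $m$-dimensional space of affine
functions, consider the seminorm $\|f\|_\sigma=\int|f(x^h)|\,d\sigma(x)$ and the random
linear functional $\zeta(f)=f(x^h(j_h))-f(\bar x^h)$. Since $\eta m^2/\lambda=1/(4m)$,
Definition~\ref{def:witness} gives
\[
|\zeta(f)|\le\frac1{4m}\sum_{j\ge2}w_h(j)\,|f(x^h(j))|,
\qquad\text{and so}\qquad \E'|\zeta(f)|\le\frac{\|f\|_\sigma}{4m}.
\]
In particular, $\zeta$ always vanishes on the null space of the seminorm. Apply
Lemma~\ref{lem:spanner} to the unit ball of $\|\cdot\|_\sigma$ in a complement of this
null space. We get at most $m$ functions $f_k$ with $\|f_k\|_\sigma\le1$ such that
\[
|\zeta(f)|\le\|f\|_\sigma\sum_k|\zeta(f_k)|\qquad\text{for all affine } f .
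\]
The sum on the right has mean at most $1/4$, so it is at most $1/2$ with probability at
least $1/2$. When this happens, $x(j_h)$ belongs to the deterministic set
\[
A=\Bigl\{x\in\operatorname{supp}\mu:\ |f(x^h)-f(\bar x^h)|\le\tfrac12\|f\|_\sigma
\text{ for all affine } f\Bigr\}.
\]
By \eqref{eq:density} and a union bound over $j$, we conclude that $\mu(A)\ge1/(4N)$.

\emph{Using concavity.} Let $g:\R^{2d}\to\R$ be concave, and put
$\Gamma=\E_{x\sim\mu}|g(x^h)|$. Choose $\tilde x\in A$ with
$|g(\tilde x^h)|\le4N\Gamma$. Let $f$ be an affine function with $f\ge g$ and
$f(\tilde x^h)=g(\tilde x^h)$. By \eqref{eq:fy} and the definition of $A$,
\begin{align*}
g(y^h)\le f(y^h)
&\le(1+s)\Bigl(g(\tilde x^h)+\tfrac12\|f\|_\sigma\Bigr)-\int f(x^h)\,d\sigma(x)\\
&\le2|g(\tilde x^h)|+\int\bigl(|f(x^h)|-f(x^h)\bigr)\,d\sigma(x).
\end{align*}
Since $f\ge g$, we have $|f|-f\le2|g|$ everywhere. Using $\sigma\le2N\mu$, we obtain
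$g(y^h)\le8N\Gamma+4N\Gamma=K\Gamma$.

Finally, $R\le(\log_22n)^{O(d)}$ and $M\le(\log_22n)^{O(d^2)}$, which gives the stated
bound on $K$.
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:main}}\label{sec:complete}

\begin{proof}
Put $A_p=36(H+1)K(4/3)^p$. By \eqref{eq:kp}, $k_p$ is the least positive integer $k$ with
$2^k\ge A_p(k+1)$. It follows that
\begin{equation}\label{eq:kfacts}
2^{k_p}\le2A_pk_p,\qquad k_p=O(\log A_p),\qquad k_p\le k_{p+1}\le k_p+1,\qquad p\le3k_p .
\end{equation}

\emph{Step 1: the length of a phase.} For a round of phase $p$, let $\kappa$ be the index
of its last batch. Every round except the last multiplies $|\Theta|$ by at most
$1-2^{\kappa-k_p-1}$ and leaves $\Theta$ nonempty. Since
$|\Theta_p|\le2^{(H+1)d(k_p+1)}$,
\begin{equation}\label{eq:rounds}
\sum_{\text{rounds}}2^{\kappa-k_p}\le2\ln|\Theta_p|+1\le S_p .
\end{equation}
Give each episode of a batch with index $k$ the weight $2^{k_p-k}\ge1$. The total weight
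in phase $p$ is
\begin{equation}\label{eq:weight}
\sum_{\text{rounds}}\ \sum_{k=1}^\kappa4^k\iota_p\,2^{k_p-k}
\le2\cdot4^{k_p}\iota_p\sum_{\text{rounds}}2^{\kappa-k_p}\le T_p .
\end{equation}
So the rounds use at most $T_p$ episodes, and the phase lasts exactly $T_p$ episodes. This
holds for all observations.

\emph{Step 2: concentration.} The intervals $[b_p,b_p+\eps_p]$ are nested and lie in
$[0,B]$. For $\theta\in\Theta_p$, the variables averaged in $\hat g_h(\theta)$ therefore
lie in $[-3B,3B]$. Given the past, the episodes of a batch are independent and identically
distributed. By Hoeffding's inequality, in a batch with index $k$, the bound
\begin{equation}\label{eq:good}
|\hat g_h(\theta)-g_h^{\pi_y}(\theta)|\le\tau_k
\end{equation}
fails for given $h$ and $\theta$ with probability at most
$2e^{-\iota_p/2}\le2\delta e^{-10dk_p}$.

A residual depends on only two entries of $\theta$, so a batch involves at most
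$(H+1)2^{4dk_p}$ distinct estimates. By \eqref{eq:rounds}, the phase has at most
$2^{k_p}S_p$ batches. We also have $H+1\le2^{k_p}$ and $S_p\le d2^{k_p}$. Thus the
probability of a failure in phase $p$ is at most
\[
\delta\,2^{9dk_p}e^{-10dk_p}\le\delta\,2^{-5k_p}\le\delta\,2^{-p-1}.
\]
With probability at least $1-\delta$, inequality \eqref{eq:good} holds in every batch of
every phase $p$, for all $h$ and all $\theta\in\Theta_p$. We assume this from now on.

\emph{Step 3: the value of the probe's policy.} Consider a round of phase $p$ whose first
$k$ batches cause no deletion, where $0\le k\le k_p$. Let
$\bar g(\theta)=\max_h|g_h^{\pi_y}(\theta)|$. We have $\bar g\le3\tau_0$ on $\Theta$. For
$1\le l\le k$, inequality \eqref{eq:good} gives
$\mu(\bar g>3\tau_l)\le\mu(Z_l)<2^{l-k_p-1}$. Therefore
\[
\E_\mu\bar g\le3\tau_k+\sum_{l=1}^k3\tau_{l-1}2^{l-k_p-1}
=3\tau_k+3k\tau_{k_p}\le3(k_p+1)\tau_k .
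\]
The residuals are concave, so Definition~\ref{def:probe}(a) and \eqref{eq:kp} give
\[
\sum_{h=0}^Hg_h^{\pi_y}(y)\le3(H+1)K(k_p+1)\tau_k\le\frac{\eps_p}4\,2^{k_p-k}.
\]
By Definition~\ref{def:probe}(b),
$y_0\ge2(b_p+\frac34\eps_p)-(b_p+\eps_p)=b_p+\eps_p/2$. Now \eqref{eq:telescope} yields
\begin{equation}\label{eq:value}
J(\pi_y)\ge b_p+\frac{\eps_p}2-\frac{\eps_p}4\,2^{k_p-k}.
\end{equation}

\emph{Step 4: the invariant.} We claim that at the start of phase $p$,
\begin{equation}\label{eq:invariant}
b_p\le J(\hat\pi)\le J^\star\le b_p+\eps_p .
\end{equation}
This is true for $p=0$. Suppose that it is true for $p$. If some round deletes nothing,
then \eqref{eq:value} with $k=k_p$ gives $J(\pi_y)\ge b_p+\eps_p/4=b_{p+1}$. In this case
$b_{p+1}+\eps_{p+1}=b_p+\eps_p$, and the claim follows for $p+1$.

Otherwise $\Theta$ becomes empty and $b_{p+1}=b_p$. Suppose that
$J^\star\ge b_p+\frac34\eps_p$. Then some $\theta\in\Theta_p$ is within $\tau_{k_p}/2$ of
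$\theta^\star$ in every entry. By Proposition~\ref{prop:res}, its residuals under every
policy are at most $\tau_{k_p}$ in absolute value. By \eqref{eq:good} it is never deleted,
which is a contradiction. So $J^\star\le b_{p+1}+\eps_{p+1}$, and the claim follows again.

\emph{Step 5: the number of episodes.} By \eqref{eq:kfacts},
\[
T_p=O\Bigl(d^2H^3K^2(4/3)^{2p}\bigl(k_p+\ln(1/\delta)\bigr)^4\Bigr),
\qquad k_p=O(p+\log(HK)).
\]
Theorem~\ref{thm:probe} gives $K\le H(\log_24H)^{O(d^2)}$. Hence
\begin{equation}\label{eq:Tp}
T_p\le F_0\,\frac{B^2}{\eps_p^2}\,\bigl(p+\ln(e/\delta)\bigr)^4,
\qquad\text{where } F_0=H^5(\log_24H)^{O(d^2)}.
\end{equation}
By Step 4, $\hat\pi$ is $\eps$-optimal once all phases with $\eps_p>\eps$ have ended.
These phases have $p=O(\ln(B/\eps))$. Summing \eqref{eq:Tp} over them proves (i).

\emph{Step 6: the regret.} A batch with index $k$ is played only if the first $k-1$
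batches of its round caused no deletion. By \eqref{eq:value} and \eqref{eq:invariant}, its
policy satisfies
\[
J^\star-J(\pi_y)\le\frac{\eps_p}2+\frac{\eps_p}2\,2^{k_p-k}\le\eps_p2^{k_p-k}.
\]
By \eqref{eq:weight}, the batches of phase $p$ contribute at most $\eps_pT_p$ to the
regret. The episodes in which $\hat\pi$ is played contribute at most $\eps_pT_p$ as well.

Let episode $T$ belong to phase $P$. If $P=0$, then $\Reg_T\le BT\le B\sqrt{TT_0}$, and
(ii) follows from \eqref{eq:Tp}. Let $P\ge1$. By \eqref{eq:kfacts} we have
$T_p\le T_{p+1}\le16T_p$, so $T_p\le16T$ for all $p\le P$. Also
$T\ge T_{P-1}\ge(4/3)^{2(P-1)}$, so $P=O(\ln(eT))$. Using \eqref{eq:Tp},
\[
\Reg_T\le2\sum_{p=0}^P\eps_pT_p\le8\sqrt T\sum_{p=0}^P\eps_p\sqrt{T_p}
\le8B\sqrt{F_0T}\,(P+1)\bigl(P+\ln(e/\delta)\bigr)^2 .
\]
This proves (ii). In both parts, absolute constants are absorbed by increasing $C$,
because $\log_24H\ge2$.
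\end{proof}

\section{Conclusions}

We have shown that linearity of $Q^\star$ alone permits online learning in
$f(d)\,\mathrm{poly}(H,B,1/\eps)$ episodes. For every fixed dimension, the bound is
$H^5B^2/\eps^2$ up to logarithmic factors, and the regret grows as $\sqrt T$. The
exponential growth of errors along the horizon is thus avoidable. The analysis rests on
two properties of the Bellman residual: it is concave, and it involves only two
consecutive parameters.

The best dependence on the dimension remains open. For long horizons the lower bound is
$2^{\Omega(d)}$, and our upper bound is $2^{O(d^2\log2d)}H^6$. The square has a specific
source. Each of the $d+1$ elimination steps in Lemma~\ref{lem:rank} loses a factor of
order $\log^2H$, and Lemma~\ref{lem:witness} raises the total loss to the power $2d+1$. A
version of Theorem~\ref{thm:matrix} with the same number of classes, but with the sum
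bounded by $\mathrm{poly}(\rho,\log n)|X|$, would give $2^{O(d\log2d)}\mathrm{poly}(H)$.

A second question concerns computation. Algorithm~\ref{alg} stores a set of candidates
whose size is exponential in $dH$. We do not know whether the running time can also be
made $f(d)\,\mathrm{poly}(H,B,1/\eps)$, given an oracle for greedy actions.

\begin{thebibliography}{99}

\bibitem[Awerbuch and Kleinberg(2008)]{ak08}
B.~Awerbuch and R.~Kleinberg.
\newblock Online linear optimization and adaptive routing.
\newblock \emph{Journal of Computer and System Sciences}, 74(1):97--114, 2008.

\bibitem[Bubeck and Eldan(2016)]{be16}
S.~Bubeck and R.~Eldan.
\newblock Multi-scale exploration of convex functions and bandit convex optimization.
\newblock In \emph{Conference on Learning Theory}, 2016.

\bibitem[Du et~al.(2021)]{du21}
S.~S. Du, S.~M. Kakade, J.~D. Lee, S.~Lovett, G.~Mahajan, W.~Sun, and R.~Wang.
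\newblock Bilinear classes: A structural framework for provable generalization in RL.
\newblock In \emph{International Conference on Machine Learning}, 2021.

\bibitem[Jiang et~al.(2017)]{jiang17}
N.~Jiang, A.~Krishnamurthy, A.~Agarwal, J.~Langford, and R.~E. Schapire.
\newblock Contextual decision processes with low Bellman rank are PAC-learnable.
\newblock In \emph{International Conference on Machine Learning}, 2017.

\bibitem[Jin et~al.(2020)]{jin20}
C.~Jin, Z.~Yang, Z.~Wang, and M.~I. Jordan.
\newblock Provably efficient reinforcement learning with linear function approximation.
\newblock In \emph{Conference on Learning Theory}, 2020.

\bibitem[Li et~al.(2021)]{li21}
G.~Li, Y.~Chen, Y.~Chi, Y.~Gu, and Y.~Wei.
\newblock Sample-efficient reinforcement learning is feasible for linearly realizable MDPs
with limited revisiting.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2021.

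\bibitem[Littlestone(1988)]{littlestone88}
N.~Littlestone.
\newblock Learning quickly when irrelevant attributes abound: A new linear-threshold
algorithm.
\newblock \emph{Machine Learning}, 2(4):285--318, 1988.

\bibitem[Schweitzer and Seidmann(1985)]{ss85}
P.~J. Schweitzer and A.~Seidmann.
\newblock Generalized polynomial approximations in Markovian decision processes.
\newblock \emph{Journal of Mathematical Analysis and Applications}, 110(2):568--582, 1985.

\bibitem[Shariff and Szepesv\'ari(2020)]{ss20}
R.~Shariff and Cs.~Szepesv\'ari.
\newblock Efficient planning in large MDPs with weak linear function approximation.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2020.

\bibitem[Wang et~al.(2021)]{wwk21}
Y.~Wang, R.~Wang, and S.~M. Kakade.
\newblock An exponential lower bound for linearly realizable MDPs with constant
suboptimality gap.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2021.

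\bibitem[Weisz et~al.(2021)]{was21}
G.~Weisz, P.~Amortila, and Cs.~Szepesv\'ari.
\newblock Exponential lower bounds for planning in MDPs with linearly-realizable optimal
action-value functions.
\newblock In \emph{Algorithmic Learning Theory}, 2021. arXiv:2010.01374.

\bibitem[Weisz et~al.(2022)]{wsg22}
G.~Weisz, Cs.~Szepesv\'ari, and A.~Gy\"orgy.
\newblock TensorPlan and the few actions lower bound for planning in MDPs under linear
realizability of optimal value functions.
\newblock In \emph{Algorithmic Learning Theory}, 2022. arXiv:2110.02195.

\bibitem[Weisz et~al.(2023)]{wgs23}
G.~Weisz, A.~Gy\"orgy, and Cs.~Szepesv\'ari.
\newblock Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if
you learn what to ignore.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2023.

\bibitem[Wen and Van~Roy(2013)]{wvr13}
Z.~Wen and B.~Van~Roy.
\newblock Efficient exploration and value function generalization in deterministic
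systems.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2013.

\bibitem[Zanette et~al.(2019)]{zanette19}
A.~Zanette, A.~Lazaric, M.~J. Kochenderfer, and E.~Brunskill.
\newblock Limiting extrapolation in linear approximate value iteration.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2019.

\bibitem[Zanette et~al.(2020)]{zanette20}
A.~Zanette, A.~Lazaric, M.~J. Kochenderfer, and E.~Brunskill.
\newblock Learning near optimal policies with low inherent Bellman error.
\newblock In \emph{International Conference on Machine Learning}, 2020.

\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:spanner}}\label{app}

\begin{proof}
Identify the span of $\mathcal C$ with $\R^k$, where $1\le k\le m$. By compactness, there
are $v_1,\dots,v_k\in\mathcal C$ that maximize $|\det(v_1,\dots,v_k)|$, and the maximum is
positive. Write any $v\in\mathcal C$ as $\sum_ic_iv_i$. By Cramer's rule,
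\[
|c_i|=\frac{|\det(v_1,\dots,v_{i-1},v,v_{i+1},\dots,v_k)|}{|\det(v_1,\dots,v_k)|}\le1 .
\qedhere
\]
\end{proof}

\end{document}
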